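\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\def\rea{\mathbb{R}}
\def\calf{{\cal F}}
\def\calu{{\cal U}}
\def\calg{{\cal G}}
\def\cale{{\cal E}}
\def\id{\mathrm{id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf The Dimension of Stable Koopman Embeddings\\ of Time-varying Contracting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many observables are needed to represent a time-varying contracting system by a stable linear time-varying one, through time-varying embeddings of bounded distortion. We consider discrete-time systems with $n\ge2$ states and Lipschitz Jacobians, on a ball around a reference trajectory. Let $b<1$ be the contraction rate, and let $a$ be a lower bound for the singular values of the Jacobians along that trajectory. The worst-case dimension of an exact embedding over $T$ steps has order $n$ if $a>b^2$, $n\log^*T$ if $a=b^2$, $n\log T$ if $0<a<b^2$, and $nT$ if $a=0$. For $a>0$, the same orders with $T=\log(1/\epsilon)$ govern embeddings with residual $\epsilon$ over an infinite horizon. In particular, contraction does not imply the existence of an exact finite-dimensional embedding of bounded distortion, even one that knows the whole input signal. We also characterize the compact sets of invertible contractive Jacobians near which this implication does hold for all uniformly smooth systems.
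\end{abstract}

\section{Introduction}
Many methods for identifying a nonlinear system look for observables that evolve linearly. Stability of the resulting Koopman model is then a property of matrices, and is easy to impose during training. Two questions decide how useful such a model set is: which stable systems it contains, and how many observables they require.

Fan, Yi, Rye, Shi and Manchester \cite{Fan} address these questions through contraction \cite{LS}. Their Theorem~1 states that a stable Koopman embedding with uniformly conditioned Jacobian makes a discrete-time (DT) system contracting. It also states that an invertible \emph{autonomous} contracting system with $n$ states has such an embedding on compact invariant sets, with $n$ observables. Related results for autonomous systems are given in \cite{Hartman,KR,KA}.

On a compact set, autonomous contraction amounts to exponential stability \cite[Remark 7]{Fan2}. The notion is most useful for systems that are time-varying or driven by inputs, and \cite{Fan} leaves inputs to further work. Yi and Manchester prove in continuous time (CT) that a uniformly conditioned time-varying embedding implies contraction \cite[Theorem 3]{YM}. They also give converse statements, including one for the infinite-dimensional Koopman operator. Exact embeddings of control systems with a fixed encoder are known to require special structure \cite{Shang,KS}, and linear time-varying (LTV) Koopman models are now learned from data \cite{XuDai}.

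We study the most permissive version of the problem: both the encoder and the matrices may depend on time and on the entire input signal. Lower bounds in this setting apply at once to linear, bilinear and parameter-varying models. There are three contributions.
\begin{itemize}
\item[\bf C1] Every contracting system with Lipschitz Jacobians, uniformly invertible along one trajectory, has an exact stable embedding on a ball around that trajectory with $O(n\log T)$ observables over $T$ steps. The distortion is independent of $T$ and $n$. For residual $\epsilon$ at all times, $O(n\log\log(1/\epsilon))$ observables suffice.
\item[\bf C2] We prove matching worst-case lower bounds, and find four regimes: $n$, $n\log^*T$, $n\log T$ and $nT$; see Theorem~\ref{thm:1}. Thus the equivalence of contraction and uniformly conditioned finite-dimensional Koopman stability fails for time-varying systems. It already fails for a planar system that switches between a quadratic map and a linear map.
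\item[\bf C3] For uniformly smooth systems, we give a necessary and sufficient condition on a compact set of invertible contractive Jacobians for the equivalence to hold throughout a neighborhood of that set; see Theorem~\ref{thm:2}.
\end{itemize}
The embeddings in {\bf C1} use future values of the input. We prove that they exist, and do not propose a learning algorithm.

Section~\ref{sec:problem} defines the problem and recalls earlier results. Section~\ref{sec:dim} proves the dimension bounds, and Section~\ref{sec:crit} proves the criterion. Section~\ref{sec:ct} treats the CT case, and Section~\ref{sec:ex} gives examples.

{\em Notation.} Norms are Euclidean. $B_r$ is the closed ball of radius $r$ about $0$, and $B=B_1$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$. For maps or matrices $f_t$ we write $f_{s,t}=f_{s-1}\circ\dots\circ f_t$ and $f_{t,t}=\id$. The iterated logarithm $\log^*T$ is the number of times $\log$ must be applied to $T$ to reach a value at most $1$. The constant $C$ may change from line to line.

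\section{Problem Definition and Background}\label{sec:problem}
We consider the DT system
\begin{equation}\label{sys}
x_{t+1}=f_t(x_t),\qquad t=0,1,\dots,
\end{equation}
with $C^1$ maps $f_t:\rea^n\to\rea^n$. A control system takes this form once its input signal is fixed.

\subsection{Contraction analysis}
Write $F_t=Df_t(0)$. Our assumptions involve constants $0<b<1$, $0\le a\le b$, $c>1$ and $K>0$.
\begin{itemize}
\item[\bf A1] $f_t(0)=0$, $\|F_t\|\le b$, and $\|Df_{s,t}(x)\|\le cb^{s-t}$ for $x\in B$ and $s\ge t$.
\item[\bf A2] $\|Df_t(x)-F_t\|\le K|x|$ for $x\in B$.
\item[\bf A3] $\sigma_n(F_t)\ge a$.
\end{itemize}
Condition {\bf A1} is contraction in normalized coordinates. Indeed, suppose that a metric $a_1I\preceq M_t(x)\preceq a_2I$ satisfies
$$
Df_t(x)^\top M_{t+1}(f_t(x))Df_t(x)\preceq b^2M_t(x).
$$
Take any trajectory $\bar x_t$ and any $r>0$. In the coordinates $M_t(\bar x_t)^{1/2}(x-\bar x_t)/r$, condition {\bf A1} holds for any $c\ge a_2/a_1$. Thus $B$ may represent an arbitrarily large tube around $\bar x_t$. Condition {\bf A2} holds if the Jacobians are uniformly Lipschitz on that tube.

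\subsection{Time-varying Koopman embeddings}
\begin{definition}\label{def:emb}\rm
An \emph{embedding} of \eqref{sys} with dimension $N$, horizon $T\le\infty$, rate $\rho<1$, distortion $\kappa$ and residual $\epsilon$ consists of $C^1$ maps $\phi_t:B\to\rea^N$ for $t\le T$ and matrices $A_t$ for $t<T$ such that:
\begin{itemize}
\item[\bf D1] $\|A_t\|\le\rho$, and $|\phi_{t+1}(f_t(x))-A_t\phi_t(x)|\le\epsilon$ whenever $x,f_t(x)\in B$.
\item[\bf D2] $|x-x'|\le|\phi_t(x)-\phi_t(x')|\le\kappa|x-x'|$ on $B$.
\end{itemize}
The embedding is \emph{exact} if $\epsilon=0$.
\end{definition}

By Kirszbraun's theorem, $\phi_t$ has a $1$-Lipschitz left inverse $\phi_t^L:\rea^N\to\rea^n$. The Koopman model $\hat x_t=\phi_t^L(A_{t,0}\phi_0(x_0))$ therefore predicts every trajectory in $B$ with error at most $\epsilon/(1-\rho)$.

Condition {\bf D2} implies the condition used in \cite{Fan,YM}, which after scaling reads
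\begin{equation}\label{weak}
I\preceq D\phi_t(x)^\top D\phi_t(x)\preceq\kappa^2I.
\end{equation}
Our constructions satisfy {\bf D2}, while our lower bounds for exact embeddings need only \eqref{weak}. Some uniformity is essential: without it, $\phi_t=\rho^tf_{t,0}^{-1}$ linearizes any sequence of diffeomorphisms.

\subsection{Linearization and normal forms}
Sequences of contractions have been studied extensively in the case $N=n$. It is classical that they can be locally linearized if $a>b^2$, and that analytic linearization can fail at $a=b^2$; see the account in \cite{AM}. Polynomial normal forms exist under a narrow band condition on the spectrum \cite{GK,Kalinin}. Without such a condition, an example in \cite{AAM} has no bounded conjugacy to a triangular polynomial normal form, even at the level of $2$-jets.

These results leave two issues open. First, an obstruction at a fixed Taylor order says nothing about $N>n$, since Carleman lifting linearizes every finite jet. Second, they do not say how $N$ must grow if no fixed value suffices. To our knowledge, neither issue has been resolved before.

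\section{Dimension of Time-varying Koopman Models}\label{sec:dim}
Fix $a,b,c,K$, a rate $\rho\in(b,1)$, and a distortion
$$
\kappa\ge\kappa_0:=3c\,(1-b^2/\rho^2)^{-1/2}.
$$
Let $N(T)$ be the least $N$ such that every system on $\rea^n$ satisfying {\bf A1}--{\bf A3} has an exact embedding with horizon $T$. Let $N_\infty(\epsilon)$ be the corresponding number for infinite horizon and residual $\epsilon$. Put
$$
\Gamma(T)=\begin{cases}1,&a>b^2,\\ \log^*T,&a=b^2,\\ \log T,&0<a<b^2,\\ T,&a=0.\end{cases}
$$

\begin{theorem}\label{thm:1}\rm
There are $C_1,C_2,T_0>0$, depending only on $a,b,c,K,\rho,\kappa$, with the following properties for all $n\ge2$.
\begin{itemize}
\item[(i)] For $T\ge T_0$,
$$C_1n\,\Gamma(T)\le N(T)\le C_2n\,\Gamma(T).$$
If $a>b^2$, this includes $T=\infty$.
\item[(ii)] If $a>0$ and $T=\log(1/\epsilon)\ge T_0$, the same bounds hold for $N_\infty(\epsilon)$.
\item[(iii)] Let $0<a<b^2$, $n\ge3$ and $\lambda=\log(1/a)/\log(b^2/a)$. As $T\to\infty$,
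$$
\Big\lfloor\frac{n-1}2\Big\rfloor-o(1)\le\frac{N(T)\log\lambda}{\log T}\le9n+o(1).
$$
\end{itemize}
\end{theorem}

Part (iii) determines the coefficient of $\log T$ up to an absolute factor. The proof rests on three lemmas.

\subsection{From coordinates to embeddings}
The first lemma compresses a weighted shift, in the spirit of Rota's model of a linear contraction \cite{Rota}. Call $C^1$ maps $u_t:\rea^n\to\rea^n$ \emph{admissible} if $u_t(0)=0$ and $\|Du_t-I\|\le1/2$ everywhere.

\begin{lemma}\label{lem:shift}\rm
Assume {\bf A1}, let $u_t$ be admissible, and let $H\le\infty$. Suppose that for each $t$ the components of $u_s\circ f_{s,t}$, $t\le s\le t+H$, span a space of functions on $B$ of dimension at most $N$. Then there is an exact embedding with horizon $H$, and an embedding with infinite horizon and residual $3c(b/\rho)^H$. Both have dimension $N$, rate $\rho$ and distortion $\kappa_0$.
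\end{lemma}
\begin{proof}
Define $\Psi_t:B\to\ell^2(\rea^n)$ by
$$
\Psi_t(x)=2\big(\rho^{-k}u_{t+k}(f_{t+k,t}(x))\big)_{0\le k\le H_t},
$$
padded with zeros. Take $H_t=H-t$ for the first claim and $H_t=H$ for the second. The entry $k=0$ gives the lower bound in {\bf D2}, and {\bf A1} gives the upper bound $\kappa_0$.

Let $\mathcal L$ be the left shift. The difference $\Psi_{t+1}\circ f_t-\rho\mathcal L\Psi_t$ vanishes in the first case. In the second it has a single entry, of norm at most $3c(b/\rho)^H$.

By hypothesis, $\Psi_t(B)$ spans a space of dimension at most $N$. Choose a linear isometry $U_t:\rea^N\to\ell^2$ whose range contains it. Then $\phi_t=U_t^*\Psi_t$ and $A_t=\rho U_{t+1}^*\mathcal LU_t$ have the required properties.
\end{proof}

\subsection{Linearization on balls of varying size}
We next construct coordinates in which each step is exactly linear on a ball, whose radius depends on the step. The construction evaluates the classical Koenigs series along a \emph{saturated} trajectory. For $a>0$, define $\gamma$ by $a=b^{2+\gamma}$.

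\begin{lemma}\label{lem:sat}\rm
Assume {\bf A1}--{\bf A3} with $a>0$. Given numbers $\ell_t\ge0$, put $E(t,m)=\max_{0\le j\le m}(\ell_{t+j}-j)$, and suppose that
\begin{equation}\label{Theta}
\Theta:=\sup_t\sum_{m\ge0}b^{E(t,m)-\gamma m}<\infty.
\end{equation}
Then there are $r=r(a,b,K,\Theta)>0$ and admissible $u_t$ with
\begin{equation}\label{conj}
u_{t+1}(f_t(x))=F_tu_t(x)\quad\text{for }|x|\le rb^{\ell_t}.
\end{equation}
\end{lemma}
\begin{proof}
A \emph{saturation at radius $r'$} is a smooth $1$-Lipschitz map $\rea^n\to B_{2r'}$ that is the identity on $B_{r'}$. A radial map will do. Set
$$
r=\min\Big\{\frac12,\ \frac{b(1-b)}{8K},\ \frac a{16K\Theta}\Big\},
$$
and let $\pi_t$ be a saturation at radius $rb^{\ell_t}$. Define
$$
y_{t,t}=\pi_t,\qquad y_{s+1,t}=\pi_{s+1}\circ f_s\circ y_{s,t},
$$
\begin{equation}\label{series}
u_t=\id+\sum_{s\ge t}F_{s+1,t}^{-1}\,(f_s-F_s)\circ y_{s,t}.
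\end{equation}

On $B_{2r}$, both $\|Df_s(y)\|$ and $|f_s(y)|/|y|$ are at most $b+K|y|\le(1+b)/2$. Hence $|y_{s,t}|\le2r((1+b)/2)^{s-t}$, and
$$
\prod_{s\ge t}\big(1+K|y_{s,t}|/b\big)\le e^{1/2}<2.
$$
It follows that $\|Dy_{t+m,t}\|\le2b^m$. Starting the estimate from the saturation at time $t+j$ gives $|y_{t+m,t}|\le4rb^{\ell_{t+j}}b^{m-j}$ for each $j\le m$. Thus $|y_{t+m,t}|\le4rb^{m+E(t,m)}$.

The term $s=t+m$ of \eqref{series} vanishes at $0$, and its derivative has norm at most
$$
a^{-m-1}\cdot4Krb^{m+E(t,m)}\cdot2b^m=\frac{8Kr}a\,b^{E(t,m)-\gamma m}.
$$
These bounds sum to at most $1/2$, so $u_t$ is admissible.

If $|x|\le rb^{\ell_t}$, then $y_{t,t}(x)=x$ and $y_{s,t}(x)=y_{s,t+1}(f_t(x))$ for $s>t$. Multiplying \eqref{series} by $F_t$ gives \eqref{conj}.
\end{proof}

\subsection{Switching sequences that need many observables}
The lower bounds come from two systems, each with a \emph{run} $R$ and a \emph{swap} $S$. The \emph{planar} system is
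\begin{equation}\label{planar}
R(v,w)=(\alpha v,\ \mu w+\eta v^2),\quad S(v,w)=(g_1w,\ g_2v),
\end{equation}
for which we set $\beta=\alpha$ and $d=1$. The \emph{spatial} system has states $y\in\rea$ and $v,w\in\rea^d$:
\begin{equation}\label{spatial}
\begin{aligned}
R(y,v,w)&=(\beta y,\ \alpha v,\ \mu w+\eta yv),\\
S(y,v,w)&=(g_0y,\ g_1w,\ g_2v).
\end{aligned}
\end{equation}
We assume $\alpha,\beta,\eta>0$, $\max\{\alpha,\beta\}+2\eta<1$, $0<g_i\le1$ and $0\le\mu\le\alpha\beta$. Then $B$ is invariant. Long alternating phases of this kind are familiar from the Perron effect \cite{LK} and from \cite{AAM}. Here each phase will force $d$ new observables.

If $0<\mu<\alpha\beta$, put
$$
\lambda_*=1+\frac{2\log(1/\beta)}{\log(\alpha\beta/\mu)}
$$
for \eqref{spatial}, and let $\lambda_*$ be twice this number for \eqref{planar}.

\begin{lemma}\label{lem:low}\rm
For all $m\ge1$ and $\kappa\ge1$ there is a word in $R,S$, of length at most $T_m$, along which every exact embedding with distortion $\kappa$ has $N\ge md$. Here
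\begin{itemize}
\item $T_m=Cm^2\lambda_*^m\log(2\kappa)$ if $0<\mu<\alpha\beta$;
\item $\log^*T_m=O(m)$ for fixed $\kappa$ if $\mu=\alpha\beta$;
\item $T_m=2m$ if $\mu=0$.
\end{itemize}
For exact embeddings, the $A_t$ may be arbitrary and {\bf D2} may be weakened to \eqref{weak}. If $\mu>0$, the bound also holds under {\bf D1}--{\bf D2} with $\epsilon\le\exp(-CT_m)$. The constants do not depend on $d$.
\end{lemma}
\begin{proof}
The word has $m$ stages. Stage $k$ consists of $\tau_k$ runs, ending at time $t_k$, and one swap. Let $\theta\ge4$ be chosen below. For $p\in[\theta^{-m},\theta^{-1}]$ and $\xi\in\rea^d$ with $|\xi|\le1$, use the initial states
$$
x(p,\xi)=(p\max\{\xi,0\},0)\quad\text{or}\quad x(p,\xi)=(p,\xi/2,0)
$$
in the planar and spatial cases respectively. In the spatial case, $v$ and $w$ remain scalar multiples of $\xi$, so we first take $d=1$ and $\xi=1$.

\emph{Step 1: each stage raises the power of $p$.} Let $y_k,v_k,w_k\ge0$ be the coordinates at the start of stage $k$, where $y_k:=v_k$ in the planar case. After $\tau=\tau_k$ runs,
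$$
v_k'=\alpha^\tau v_k,\qquad w_k'=\mu^\tau w_k+\eta h(\tau)y_kv_k,
$$
where $h(\tau)=\sum_{i<\tau}\mu^{\tau-1-i}(\alpha\beta)^i$ satisfies
$$
(\alpha\beta)^{\tau-1}\le h(\tau)\le\tau(\alpha\beta)^{\tau-1}.
$$
We have $w_ky_k\le C_0v_k$ with $C_0=1/(g_1\eta)$. In the planar case this follows from $w_k\le1$. In the spatial case $w_1=0$, and
$$
w_{k+1}y_{k+1}\le(\alpha\beta)^\tau y_kv_k\le h(\tau)y_kv_k\le C_0v_{k+1}.
$$
Let $z_k=\max_p\log(1/y_k)$. Take $\tau_k$ to be the least $\tau\ge1$ with
\begin{equation}\label{tau}
C_0e^{2z_k}\mu^\tau\le2^{-m}\eta h(\tau).
\end{equation}
Then
$$
1\le\frac{w_k'}{\eta h(\tau_k)y_kv_k}\le1+2^{-m}.
$$
Since $\tau\beta^\tau$ is bounded, $w_k'\le Cv_k'$. Since $v_{k+1}=g_1w_k'$, induction gives constants $c_k>0$, independent of $p$, with
\begin{equation}\label{mono}
c_kp^{d_k}\le v_k'\le2c_kp^{d_k},\qquad1\le k\le m.
\end{equation}
Here $d_k=2^{k-1}$ in the planar case and $d_k=k-1$ in the spatial case. In both, the accumulated factor is at most $(1+2^{-m})^{2^{m-1}}<2$.

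\emph{Step 2: test vectors.} Under {\bf D2}, let $\Delta_t(p,\xi)$ be the difference at time $t$ of the trajectories from $x(p,\xi)$ and $x(p,-\xi)$. Let $Z_t(p,\xi)$ be the difference of their images under $\phi_t$.

Under \eqref{weak} with $\epsilon=0$, we use tangent vectors instead. Start from the vector $(p\xi,0)$ at $(p,0)$, or from $(0,\xi/2,0)$ at $(p,0,0)$. Let $\Delta_t$ be its image under $Df_{t,0}$, and let $Z_t$ be the image of $\Delta_t$ under $D\phi_t$.

In either version $Z_0$ is continuous and odd in $\xi$, and
\begin{equation}\label{Z}
|\Delta_t|\le|Z_t|\le\kappa|\Delta_t|,\qquad|Z_t-A_{t,0}Z_0|\le2t\epsilon.
\end{equation}
Moreover, for some $C_3\ge1$ independent of $m$ and $\theta$,
\begin{equation}\label{Delta}
\begin{aligned}
|\Delta_{t_k}(p,\xi)|&\le C_32^mc_kp^{d_k}&&\text{if }|\xi|\le1,\\
|\Delta_{t_k}(p,\xi)|&\ge c_kp^{d_k}&&\text{if }|\xi|=1.
\end{aligned}
\end{equation}
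In the spatial case this follows from Step~1 and linearity in $\xi$. In the planar case, $v_k'$ and $w_k'$ are polynomials in $p$ of degree at most $2^m$, with nonnegative coefficients and no constant term. Any such polynomial $P$ is increasing for $p\ge0$ and satisfies $P\le pP'\le2^mP$, which gives \eqref{Delta}.

\emph{Step 3: the dimension bound.} Choose $\sqrt\theta=1+4C_32^m\kappa$. For $1\le j\le m$ let $p_j=\theta^{j-m-1}$, and define weights by $\omega_1=1$ and $\omega_{j+1}=\omega_j\theta^{-d_j-1/2}$. Increasing $j$ by one multiplies $\omega_jp_j^{d_k}$ by $\theta^{d_k-d_j-1/2}$. The $d_j$ are strictly increasing integers, so
\begin{equation}\label{dom}
\omega_jp_j^{d_k}\le\theta^{-|j-k|/2}\,\omega_kp_k^{d_k}.
\end{equation}

Suppose that $N<md$. By the Borsuk--Ulam theorem there are $\xi_1,\dots,\xi_m$ with $\max_j|\xi_j|=1$ and
$$
\textstyle\sum_j\omega_jZ_0(p_j,\xi_j)=0.
$$
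Pick $k$ with $|\xi_k|=1$ and multiply by $A_{t_k,0}$. From \eqref{Z}--\eqref{dom},
\begin{equation}\label{contra}
2mt_k\epsilon\ge\Big(1-\frac{2C_32^m\kappa}{\sqrt\theta-1}\Big)\omega_kc_kp_k^{d_k}=\frac12\omega_kc_kp_k^{d_k}.
\end{equation}
This is impossible when $\epsilon=0$.

\emph{Step 4: the length of the word.} We have $z_1=m\log\theta\le Cm^2\log(2\kappa)$. In the spatial case
$$
z_{k+1}\le z_k+\tau_k\log(1/\beta)+C,
$$
and in the planar case the same holds with the right side doubled.

If $0<\mu<\alpha\beta$, then \eqref{tau} gives $\tau_k\le2z_k/\log(\alpha\beta/\mu)+Cm$. Hence $z_{k+1}\le\lambda_*z_k+Cm$, and summing gives the stated $T_m$.

If $\mu=\alpha\beta$, then $h(\tau)\ge\tau\mu^\tau$, so $\tau_k\le C2^me^{2z_k}$. Both $\tau_k$ and $z_{k+1}$ are then at most $\exp(C\max\{z_k,m\})$. The length is therefore bounded by a tower of exponentials of height $O(m)$.

If $\mu=0$, then $\tau_k=1$.

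Finally, let $\mu>0$. Within the stated bounds we may take $T_m\ge(d_m+1)z_1$. Then $\omega_k\ge\theta^{-md_m}\ge e^{-T_m}$ and $p_k\ge e^{-T_m}$. On nonnegative states, each step multiplies $|(v,w)|$ by at least $\min\{\mu,g_1,g_2\}$. Together with \eqref{mono} and $w_k'\le Cv_k'$, this gives $c_kp_k^{d_k}\ge e^{-CT_m}$. So \eqref{contra} also fails when $\epsilon\le\exp(-CT_m)$ with $C$ large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
\begin{proof}
(\emph{Upper bounds}) If $a=0$, apply Lemma~\ref{lem:shift} with $u_t=\id$ and $N=n(T+1)$.

Let $a>0$. Suppose that $\ell_t$ satisfies \eqref{Theta}, and take $u_t$ and $r$ from Lemma~\ref{lem:sat}. Fix an integer $t_0$ with $cb^{t_0}\le r$. Call a step $s\ge t$ \emph{active} for $t$ if $s-t<t_0+\ell_s$. If $s$ is not active, then $f_{s,t}(B)$ lies in the ball of radius $rb^{\ell_s}$, and \eqref{conj} gives
$$
u_{s+1}\circ f_{s+1,t}=F_s\,u_s\circ f_{s,t}\quad\text{on }B.
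$$
Thus only active steps enlarge the span in Lemma~\ref{lem:shift}, each by at most $n$.

If $\gamma<0$, take $\ell_t=0$. Then \eqref{Theta} holds, and $N=n(t_0+1)$ works for $H=\infty$.

If $\gamma\ge0$, we use very small balls at rare times, on a nested schedule similar to logarithmic checkpointing \cite{Griewank}. Take integers $L\ge2$ and $1=\nu_0<\nu_1<\cdots$ with $\nu_j\mid\nu_{j+1}$, and put
$$
\ell_s=L\max\{\nu_j:\ \nu_j\mid s+1\}.
$$
Any $\nu_j$ consecutive integers contain a multiple of $\nu_j$. Hence $E(t,m)\ge(L-1)\nu_j$ for $m\ge\nu_j$, and
\begin{equation}\label{sched}
\Theta\le1+\sum_{j\ge0}\nu_{j+1}\,b^{(L-1)\nu_j-\gamma\nu_{j+1}}.
\end{equation}
Let $J$ be least with $\nu_J\ge H$, and count the active steps in $[t,t+H)$. At most $t_0$ of them have $s-t<t_0$. Of the others, at most $L$ have $\ell_s=L\nu_j$ for any given $j<J$, and at most one has $\ell_s\ge L\nu_J$. Lemma~\ref{lem:shift} therefore applies with
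\begin{equation}\label{count}
N=n(t_0+2+LJ).
\end{equation}

For $\gamma=0$, take $L=2$ and $\nu_{j+1}=\nu_j\lceil b^{-\nu_j/2}\rceil$. The series \eqref{sched} converges. Also $\nu_{j+2}\ge\exp(\nu_j)$ for large $j$, so $J=O(\log^*H)$.

For $\gamma>0$ we have $\lambda=1+2/\gamma$. Take $q=\lceil\lambda\rceil$, $\nu_j=q^j$ and $L=\lceil2+\gamma q\rceil$. The exponent in \eqref{sched} is at least $\nu_j$, so the series converges, and $J=\lceil\log H/\log q\rceil$. If $\gamma\le2$, then $L\le8$. If $\gamma>2$, then $q=2$, $L\le3+2\gamma$ and $\log\lambda\le\min\{\log2,2/\gamma\}$. In both cases $L/\log q\le9/\log\lambda$.

Taking $H=T$, or $H=\lceil\log(3c/\epsilon)/\log(\rho/b)\rceil$, proves all the upper bounds.

(\emph{Lower bounds}) If $a>b^2$, condition {\bf D2} gives $N\ge n$. Otherwise set $\alpha=\beta=g_i=b$ and $\mu=a$. Use \eqref{planar} for $n=2$. For $n\ge3$ use \eqref{spatial} with $d=\lfloor(n-1)/2\rfloor$, adding a decoupled state with gain $b$ if $n$ is even.

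Every switching sequence satisfies {\bf A3}, and satisfies {\bf A2} if $2\eta\le K$. On $B$,
$$
\|Df_{s,t}\|\le b^{s-t}\prod_{i\ge0}\big(1+2\eta(b+2\eta)^i/b\big),
$$
so {\bf A1} holds for a small $\eta$ independent of $n$. Apply Lemma~\ref{lem:low} with the largest $m$ such that $T_m\le T$, or such that $CT_m\le\log(1/\epsilon)$. For (iii), note that $\lambda_*=\lambda$ in the spatial case.
\end{proof}

\begin{remark}\rm
A term $B_t$ added to $A_t\phi_t(x)$ in {\bf D1}, independent of $x$, cancels from $Z_t$. The lower bounds therefore cover every lifted model that is affine in the lifted state for a fixed input signal. The encoder may depend on past and future inputs.
\end{remark}

\section{Criterion for Finite-dimensional Koopman Models}\label{sec:crit}
Theorem~\ref{thm:1} uses only the extreme singular values of the $F_t$. We now ask which additional structure restores an exact embedding for all time.

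Let $\calf$ be a compact set of invertible $n\times n$ matrices of norm less than $1$. A function of a matrix $G$ \emph{decays} if there are $C>0$ and $\vartheta<1$ such that it is at most $C\vartheta^m$ on all products of $m$ elements of $\calf$, for every $m$. An index $k$ is a \emph{gap} if $\sigma_{k+1}(G)/\sigma_k(G)$ decays. Cutting $\{1,\dots,n\}$ after each gap divides it into \emph{blocks}.

\begin{definition}\rm
The set $\calf$ is \emph{block-bunched} if $\sigma_1(G)\sigma_i(G)/\sigma_j(G)$ decays for every block $\{i,\dots,j\}$.
\end{definition}

We use a theorem of Bochi and Gourmelon \cite[Theorem B]{BG}, by which the following are equivalent:
\begin{itemize}
\item $k$ is a gap;
\item the cocycle of all bi-infinite sequences in $\calf$ has a dominated splitting of index $k$;
\item there is a nonempty set $\mathcal C$ of $k$-planes, all transverse to one $(n-k)$-plane, such that the closure of $\calf\mathcal C$ lies in the interior of $\mathcal C$.
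\end{itemize}
We also use standard facts from \cite[Appendix B]{BDV}. Dominated splittings of different indices have a common refinement. They have angles bounded away from zero, are continuous, and persist under small perturbations.

Call \eqref{sys} \emph{uniformly smooth} if the derivatives of $f_t$ of each order are bounded on $B$, uniformly in $t$.

\begin{theorem}\label{thm:2}\rm
Let $\calf$ be as above.
\begin{itemize}
\item[(i)] If $\calf$ is block-bunched, it has a neighborhood $\calu$ with the following property. Every uniformly smooth system satisfying {\bf A1}, with all $F_t\in\calu$, has an exact finite-dimensional embedding with infinite horizon.
\item[(ii)] If not, then for every neighborhood $\calu$ there is a finite family of strict contractions of $B$, of degree at most two, which fix $0$, have Jacobians at $0$ in $\calu$, and behave as follows. For each $\kappa$, exact embeddings with horizon $T$ need $N=\Omega(\log T)$ under worst-case switching. A switching sequence that contains every finite word has no exact finite-dimensional embedding with infinite horizon, for any $\kappa$.
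\end{itemize}
\end{theorem}

Part (i) follows the established normal form method \cite{GK,Kalinin,AAM}, and we claim no novelty for it. Part (ii) shows that no other method can give a robustly larger class. Its proof exchanges eigendirections in the absence of domination, an idea found in \cite{BDP} and in the theory of open semigroups \cite{SMT}.

\begin{proof}
(i) Let $V^1\oplus\dots\oplus V^l$ be the dominated splitting given by the blocks, slowest first. The singular values of a product $G$ on $V^i$ are uniformly comparable to those of $G$ in the $i$th block. Hence the submultiplicative quantities
\begin{equation}\label{chi}
\|G\|\,\|G|_{V^i}\|\,\|(G|_{V^i})^{-1}\|
\end{equation}
are at most $1/4$ for products of some fixed length. By persistence and continuity they are at most $1/2$ for sequences in a small compact neighborhood $\calu$, and so they decay exponentially there.

Extend $F_t$ to negative times within $\calu$. Choose matrices $W_t$, bounded together with their inverses, such that
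$$
\Lambda_t:=W_{t+1}F_tW_t^{-1}=\mathrm{diag}(\Lambda_t^1,\dots,\Lambda_t^l).
$$
Let $a=\min_{\calu}\sigma_n>0$, and fix an integer $p\ge2$ with $b^{p+1}<a$. Call $g_t$ \emph{triangular} if its $i$th block is
$$
\Lambda_t^iz^i+P_t^i(z^1,\dots,z^{i-1}),
$$
where $P_t^i$ has only terms of degrees $2,\dots,p$. By induction on $i$, the $i$th block of any composition of triangular maps has degree at most $p^{i-1}$.

We first find polynomials $h_t$ and triangular $g_t$, with bounded coefficients, such that $h_{t+1}\circ f_t-g_t\circ h_t$ has no Taylor terms of degree at most $p$. Start from $h_t=W_t$ and $g_t=\Lambda_t$. Suppose that the terms of degree below $k$ vanish. Write the term of degree $k$ as $(Q_t+Q_t')\circ W_t$, where $Q_t'$ collects the monomials allowed in a triangular map. Set
$$
H_t=\sum_{s\ge t}\Lambda_{s+1,t}^{-1}\,Q_s\circ\Lambda_{s,t}.
$$
Each monomial in the $i$th block of $Q_s$ contains a variable from a block $j\ge i$. By domination, the $i$th block of the $s$th summand is bounded by a constant times \eqref{chi} with $G=F_{s,t}$. So $H_t$ is bounded, and $\Lambda_tH_t-H_{t+1}\circ\Lambda_t=Q_t$. Adding $H_t\circ W_t$ to $h_t$ and $Q_t'$ to $g_t$ removes the term of degree $k$.

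Next, work on a small ball that is invariant under all $f_t$. For $i=1,\dots,l$ in turn, define
$$
\begin{aligned}
e_t^i&=h_{t+1}^i\circ f_t-\Lambda_t^ih_t^i-P_t^i(\psi_t^1,\dots,\psi_t^{i-1}),\\
\psi_t^i&=h_t^i+\textstyle\sum_{s\ge t}(\Lambda^i_{s+1,t})^{-1}e_s^i\circ f_{s,t}.
\end{aligned}
$$
Suppose that $\psi_t^j-h_t^j$ vanishes at $0$ and has derivative $O(|x|^p)$, uniformly in $t$, for $j<i$. Then so does $e_t^i$. The $s$th summand has derivative $O((b^{p+1}/a)^{s-t}|x|^p)$, so the property passes to $\psi_t^i-h_t^i$. By construction $\psi_{t+1}\circ f_t=g_t\circ\psi_t$.

Let $\pi$ be a saturation at a sufficiently small radius $r$. Then $u_t=\id+(W_t^{-1}\psi_t-\id)\circ\pi$ is admissible. If $cb^{t_0}\le r$, $t'=t+t_0$ and $s\ge t'$, then on $B$
$$
u_s\circ f_{s,t}=W_s^{-1}g_{s,t'}\circ\psi_{t'}\circ f_{t',t}.
$$
This is a polynomial of degree at most $p^{l-1}$ in $n$ functions that do not depend on $s$. Lemma~\ref{lem:shift} applies with $H=\infty$ and $N=nt_0+\binom{n+p^{l-1}}{n}$.

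(ii) We may assume that $\calu$ is open and consists of invertible matrices of norm less than $1$. The semigroup $\calg$ generated by $\calu$ is open. Choose $\delta>0$ and a small neighborhood $\cale$ of $I$ such that $\cale\calf$ and $(1+\delta)\cale\calf$ lie in $\calu$. Let $\{i,\dots,j\}$ be a block for which the decay fails.

\emph{Step 1: a diagonal element.} We claim that every invertible $G$ admits $E\in\cale$ such that the ordered moduli of the eigenvalues of $EG$ are comparable to the $\sigma_k(G)$, with constants independent of $G$.

Let $M_k$ be operators of norm one on $\wedge^k\rea^n$. The polynomial $E\mapsto\prod_{k=1}^n\mathrm{tr}(\wedge^kE\cdot M_k)$ is nonzero, because the $k\times k$ minors of $E$ are linearly independent. By compactness, its supremum in modulus over $\cale$ is bounded below, uniformly in the $M_k$. Each factor is bounded above, so for a suitable $E$ each is also bounded below. Take $M_k=\wedge^kG/\|\wedge^kG\|$. The spectral radius of $\wedge^k(EG)$ is then comparable to $\sigma_1(G)\cdots\sigma_k(G)$ for every $k$. Taking ratios proves the claim.

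As the decay fails, $\sigma_1\sigma_i/\sigma_j$ is unbounded on the matrices $(1+\delta)^mG$, where $G$ is a product of $m$ elements of $\calf$. By the claim, some $Y\in\calg$ has ordered eigenvalues with $|\zeta_1\zeta_i|>|\zeta_j|$. This inequality is open and is preserved by powers. Perturb $Y$ so that its eigenvalues are simple with arguments in $\pi\mathbb Q$, take a power with positive eigenvalues, and perturb again. We obtain $Y\in\calg$ with
$$
1>\zeta_1>\dots>\zeta_n>0,\qquad\zeta_1\zeta_i>\zeta_j.
$$
In particular $i<j$. From now on we use coordinates in an eigenbasis $\mathbf e_1,\dots,\mathbf e_n$ of vectors of length $1/2$.

\emph{Step 2: a vanishing minor.} Let $i\le k<j$, and let $\mathcal C$ be the $\calg$-orbit of $\mathrm{span}(\mathbf e_1,\dots,\mathbf e_k)$. Since $\cale\calf\mathcal C\subset\mathcal C$, the set $\mathcal C$ contains a uniform neighborhood of $\calf\mathcal C$. As $k$ is not a gap, the Bochi--Gourmelon theorem shows that some plane in $\mathcal C$ is not transverse to $\mathrm{span}(\mathbf e_{k+1},\dots,\mathbf e_n)$. Thus some $G\in\calg$ has a singular leading $k\times k$ block.

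Write that block as a product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix. Perturbing the factors makes the leading minors of order less than $k$ nonzero, and the block then has rank $k-1$. Each leading minor of order greater than $k$ is now a nonzero polynomial in the remaining entries. So we may assume that the $k$th leading minor is the only one that vanishes.

\emph{Step 3: an exchange of axes.} Apply Gaussian elimination to $G$, with one $2\times2$ pivot in positions $k,k+1$. That pivot is invertible with upper left entry zero, and a row operation makes it antidiagonal. Hence $G=L\Pi_kU$, where $L$ and $U$ are unit lower and upper triangular. The monomial matrix $\Pi_k$ exchanges axes $k$ and $k+1$ and preserves the others.

Both $L_m=Y^mLY^{-m}$ and $U_m=Y^{-m}UY^m$ tend to $I$. Since $\calg$ is open, for large $m$ it contains
$$
(YL_m^{-1})\,Y^mGY^m\,(U_m^{-1}Y)=Y^{m+1}\Pi_kY^{m+1}.
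$$
Multiplying such matrices for $i\le k<j$ gives a monomial $\Pi\in\calg$ that exchanges axes $i$ and $j$ and preserves the others.

\emph{Step 4: the nonlinear family.} Factor $\Pi$ and $Y=G_r\cdots G_1$ into elements of $\calu$. The family consists of these factors and the two maps
$$
x\mapsto G_rx\pm\eta\,Q\big((G_{r-1}\cdots G_1)^{-1}x\big),\quad Q(x)=x_1x_i\mathbf e_j.
$$
For small $\eta$, all are strict contractions of $B$. Fixed words in the family realize $\Pi$ and $Y\pm\eta Q$.

These three maps preserve $\mathrm{span}(\mathbf e_1,\mathbf e_i,\mathbf e_j)$, whose coordinate unit ball lies in $B$. After each application of $\Pi$, change the signs of the coordinates so that $\Pi$ acts with nonnegative entries. In each stage, choose the sign in $Y\pm\eta Q$ that gives $Y+\eta Q$ in the current coordinates. We obtain \eqref{planar} if $i=1$, and \eqref{spatial} with $d=1$ if $i>1$. In both cases $\beta=\zeta_1$, $\alpha=\zeta_i$ and $\mu=\zeta_j<\alpha\beta$.

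An exact embedding for the family restricts to one for this system. After rescaling, its distortion and horizon change by fixed factors. Lemma~\ref{lem:low} gives $N=\Omega(\log T)$. Finally, an embedding with infinite horizon restricts to every time window. If all finite words occur, the lemma gives $N\ge m$ for every $m$, which is impossible.
\end{proof}

\section{Continuous-time Case}\label{sec:ct}
The obstruction is not caused by discrete time. Let $\chi\ge0$ be smooth and $1$-periodic, vanish near the integers, and satisfy $\int_0^1\chi=2$. On each unit interval, use either
\begin{equation}\label{ct}
\dot v=-v,\qquad\dot w=-w+\chi(t)(\eta v^2-w),
\end{equation}
or the same equations with $v$ and $w$ exchanged. Choose a schedule in which every finite word occurs. This defines a smooth system $\dot x=f(x,t)$. For small $\eta>0$ it is contracting on $B$ in the Euclidean metric, and $B$ is invariant. Modifying $v^2$ outside $[-1,1]$ to have bounded derivative makes it contracting on $\rea^2$.

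\begin{proposition}\rm
For this system and any finite $N$, there are no $C^1$ map $\phi:B\times[0,\infty)\to\rea^N$ and continuous $A(t)$ such that
$$
\partial_t\phi+\Phi f=A(t)\phi,\qquad\Phi:=\partial_x\phi,
$$
and $a_1I\preceq\Phi^\top\Phi\preceq a_2I$ for some constants $a_2\ge a_1>0$.
\end{proposition}
\begin{proof}
The time-one map of \eqref{ct} is the run in \eqref{planar}, with $\alpha=e^{-1}$, $\mu=e^{-3}$ and a small positive quadratic coefficient. A change of mode is a relabeling of coordinates. We treat it as a swap with $g_1=g_2=1$ and $A_t=I$. Sampling and rescaling $\phi$ would give exact embeddings satisfying \eqref{weak} along all words, with fixed $N$ and $\kappa$. This contradicts Lemma~\ref{lem:low}.
\end{proof}

Thus \cite[Theorem 3]{YM} has no converse that retains both finite $N$ and the uniform bounds on $\Phi^\top\Phi$.

\section{Examples}\label{sec:ex}
\subsection{Switching between two exactly liftable maps}
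Take $0<a<b^2$ and a small $\eta>0$, and consider
$$
R(v,w)=(bv,\ aw+\eta v^2),\qquad S(v,w)=(bw,\ bv).
$$
The map $R$ is the standard example of exact Koopman closure, with observables $(v,w,v^2)$ \cite{Brunton}. The map $S$ is linear.

Under fair coin tossing, every finite word occurs almost surely. By Lemma~\ref{lem:low}, the switched system then has no exact finite-dimensional embedding with infinite horizon. Taking $m=N+1$ in the lemma shows that any fixed $N$ forces distortion exponential in $T$ under worst-case switching. By Theorem~\ref{thm:1}, $O(\log T)$ observables reduce the distortion to the constant $\kappa_0$.

\subsection{Planar systems with positive Jacobians}
Let $\calf$ be a compact set of invertible $2\times2$ matrices with positive entries and norm less than $1$. The positive cone is strictly invariant, so $1$ is a gap. Both blocks are singletons, and hence $\calf$ is block-bunched. Every uniformly smooth system satisfying {\bf A1} with $F_t\in\calf$ therefore has an exact finite-dimensional embedding for all time, however small $a/b^2$ may be.

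\section{Conclusion}
For time-varying systems, contraction does not guarantee an exact finite-dimensional Koopman embedding of bounded distortion. Under {\bf A1}--{\bf A3} with $a>0$, however, the required dimension grows at most logarithmically in the horizon, and at most doubly logarithmically in the inverse residual. These rates are optimal when $a<b^2$. The exact leading constant in Theorem~\ref{thm:1}(iii), the order of $N_\infty(\epsilon)$ when $a=0$, and the estimation of these embeddings from data remain open.

\end{document}
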